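# THE FINE-GRAINED COMPLEXITY OF TRAINING RELU GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how the time needed to train a ReLU-activated graph neural network (GNN) of fixed architecture grows with the number $n$ of vertices. For classical neural networks, the exponent is at most linear in the number of weights. For GNNs, we relate it to a larger quantity, which counts each weight once for every layer that follows it. We give reductions in both directions between GNN training and the satisfiability of constant-depth threshold circuits, for SUM or MEAN aggregation and squared or $L_0$ error. In this setting, GNNs of dimension $w$ and depth $d$ can be trained with exponent $(\frac12+o(1))w^2d^2$ as $d\to\infty$. This is optimal for every $w$, including $w=1$, unless exhaustive search for such circuits can be improved exponentially. The assumption is also necessary: any such improvement lowers the constant $\frac12$ for sufficiently deep and wide GNNs. On graphs of bounded degree, the exponent is only $\mathcal O(w^2d)$.

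## 1 INTRODUCTION

How much harder does message passing make it to train a neural network? Ganian, Rocton & Wietheger (2025) showed that it is a source of hardness in its own right: training ReLU-activated GNNs is NP-hard even in dimension one. Their reduction uses unbounded depth, a positive error bound and an $L_p$ error with $p<1$. Their algorithm takes time exponential in the number $n$ of vertices, even for a fixed architecture. An earlier hardness result of Kiani et al. (2024) also concerns networks that grow with the instance. These results leave open what it costs to train a given network on a large graph.

Much more is known for classical networks (Arora et al., 2018; Froese et al., 2022; Brand et al., 2023). Most recently, Myrisiotis (2027) showed that a fixed ReLU network with one output and $P$ weights can be trained on $n$ samples under squared error with exponent $P+\mathcal O(1)$. A GNN has exactly as many weights as the classical network with the same layer sizes, so one might expect the same exponent. We show that, under an assumption on circuit satisfiability, message passing multiplies the exponent by a factor proportional to the depth.

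**MODEL AND FORMALIZATION.** We use the node classification model of Kipf & Welling (2017) and the training problem ReLU-GNNT of Ganian et al. (2025); see Section 2. An *architecture* of depth $d$ is a vector $\Delta=(\Delta_0,\dots,\Delta_d)$ of layer dimensions. Put

$$P_r=\sum_{\ell=1}^{r}\Delta_{\ell-1}\Delta_\ell,\qquad P=P_d,\qquad E=\sum_{r=1}^{d-1}P_r=\sum_{\ell=1}^{d}(d-\ell)\,\Delta_{\ell-1}\Delta_\ell .$$

Thus $P$ is the number of weights, and $E$ is their total distance from the last layer. The *training exponent* $\tau(\Delta)$ is the infimum of all $c$ such that instances with architecture $\Delta$ and $L$-bit numbers can be solved in time $n^c\operatorname{poly}(L)$.

Let $\sigma_h$ be the infimum of all $c\ge0$ such that satisfiability of depth-$h$ threshold circuits with $K$ inputs and size $s$ can be decided in time $2^{cK}\operatorname{poly}(s)$. Let $\sigma=\sup_h\sigma_h\in[0,1]$. The statement $\sigma=1$ says that exhaustive search is essentially optimal; it is a circuit satisfiability hypothesis of the kind studied by Abboud et al. (2016). It follows from the affine degeneracy hypothesis used by Myrisiotis (2027). The weaker statement $\sigma>0$ holds unless $k$-CLIQUE has exponent $o(k)$ (Observation 3). We do not assume the Exponential Time Hypothesis, for which Myrisiotis (2027) notes a reported refutation.

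**RESULTS AND TECHNICAL CONTRIBUTION.** Our main theorem is unconditional and covers every architecture.

**Theorem 1.** *Fix* SUM *or* MEAN *aggregation and an $L_p$ error with $p\in\{0,2,4,\dots\}$. For every architecture $\Delta$ and every $h\ge1$,*

$$\sigma_h\cdot\big(E-(h+2)P\big)-\mathcal O(1)\;\le\;\tau(\Delta)\;\le\;E+4P+\mathcal O(1),$$

*where the hidden constants are absolute. Moreover, for all $d$ and $\varepsilon>0$ there is a constant $c_{d,\varepsilon}$ such that every architecture of depth $d$ satisfies*

$$\tau(\Delta)\le(\sigma+\varepsilon)(E+4P)+c_{d,\varepsilon}.$$

Write $\tau(w,d)$ for the exponent when all $d+1$ dimensions equal $w$.

**Corollary 2.** *In the setting of Theorem 1:*

1. *As $d\to\infty$, uniformly in $w\ge1$, we have $(\frac\sigma2-o(1))w^2d^2\le\tau(w,d)\le(\frac12+o(1))w^2d^2$.*
2. *We have $\lim_{d\to\infty}\limsup_{w\to\infty}\tau(w,d)/(w^2d^2)=\sigma/2$, and the same holds with $\liminf$.*

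So the leading constant of our algorithm is optimal across all widths if and only if $\sigma=1$. In that case a one-dimensional GNN, which has only $2d$ parameters, has training exponent $(\frac12+o(1))d^2$. The lower bound also holds for SPECTRAL aggregation. It needs only regular graphs, error bound zero and a constant number of labeled vertices.

The lower bound has three steps. First, we show that an undirected, unweighted graph can simulate arbitrary signed connections between consecutive layers. We add the same large sum to the input of every vertex and let the shared bias cancel it, which costs neither a layer nor a degree of freedom. Second, each layer extracts about $\log_2 n$ new bits from every degree of freedom in the layers before it, while its own parameters remain free to store further bits. This accounts for $E$. Third, a few labels force the last two layers to verify a Boolean assignment, whatever the earlier layers do.

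For the upper bounds, we describe the activation pattern of hidden layer $r$ by $P_r$ pointers into the graph, and check the description with a threshold circuit.

Several ingredients come from earlier work. Dividing the graph into ranks and padding it to a regular graph are ideas of Ganian et al. (2025). Bit extraction and layer-by-layer counting of activation patterns come from the study of VC dimension (Bartlett et al., 1998; 2019), where the sum of the $P_r$ appears in upper bounds. Morris et al. (2023) transferred those upper bounds to GNNs. They, and Daniëls & Geerts (2024), also used large graphs to extract logarithmically many bits with a small GNN. These works do not bound training time. Our pointer description is the compression argument of Johnson & Laskowski (2010).

We add two consequences.

**Supplementary Result 1.** One-dimensional training is W[1]-hard parameterized by the depth, even with error bound zero and six labeled vertices. An algorithm with exponent $o(d^2)$ would solve $k$-CLIQUE with exponent $o(k)$.

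**Supplementary Result 2.** In the setting of Theorem 1, the exponent on graphs of any fixed maximum degree is at most $4P+\mathcal O(1)$. The term $E$ is therefore due to aggregation over large neighborhoods.

## 2 PRELIMINARIES

Let $[k]=\{1,\dots,k\}$ and $z^+=\max(0,z)$, applied coordinatewise to vectors. We write $\mathbf u_1,\mathbf u_2,\dots$ for the unit vectors, and $\mathbf u_0=0$.

Let $\mathcal G$ be a simple undirected graph on $n$ vertices with data $X_v\in\mathbb Q^{\Delta_0}$. The *parameters* of a GNN are weights $W^{(\ell)}\in\mathbb R^{\Delta_\ell\times\Delta_{\ell-1}}$ and biases $B^{(\ell)}\in\mathbb R^{\Delta_\ell}$ for $\ell\in[d]$. Its features are $H^{(0)}_v=X_v$ and

$$H_v^{(\ell)}=\Big(W^{(\ell)}\sum_{u\in N[v]}M_{vu}H_u^{(\ell-1)}+B^{(\ell)}\Big)^+ .$$

Here $N[v]$ is the closed neighborhood of $v$. The factor $M_{vu}$ is $1$ for SUM, $|N[v]|^{-1}$ for MEAN, and $(|N[v]||N[u]|)^{-1/2}$ for SPECTRAL aggregation. A coordinate of a layer is a *neuron*. It is *active* at $v$ if its pre-activation there is positive.

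Given labels $\boldsymbol Y(v)\in\mathbb Q^{\Delta_d}$ on a vertex set $\mathcal Y$, the $L_p$ error is $\sum_{v\in\mathcal Y}\|H_v^{(d)}-\boldsymbol Y(v)\|_2^p$. For $p=0$ it is the number of mislabeled vertices. An error function is *honest* if it is nonnegative and vanishes exactly when all labels are met.

> **ReLU-GNNT for architecture $\Delta$**
>
> **Input:** A graph $\mathcal G$, data $X$, labels $\boldsymbol Y$ on $\mathcal Y$, and a rational error bound $t$.
>
> **Question:** Do some real parameters achieve error at most $t$?

We let $L$ be the largest bit length of a number in the input. Algorithms are deterministic, and we do not assume unit-cost arithmetic on long numbers. Constant factors may depend on $\Delta$ and $p$, but exponents written as $\mathcal O(1)$ are absolute.

A *threshold gate* tests whether at least a given number of its incoming wires carry a 1. Wires may be negated or parallel. The size of a circuit counts its inputs, gates and wires. We use the fact that comparison, iterated addition and iterated multiplication of binary integers have threshold circuits of constant depth that can be constructed in polynomial time (Hesse et al., 2002).

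**Observation 3.** *If $\sigma<1$, there is an $\varepsilon>0$ such that, for every sufficiently large fixed $k$, one can decide in time $\mathcal O(N^{(1-\varepsilon)k})$ whether $N$ points in $\mathbb Z^k$ with $\mathcal O(\log N)$-bit coordinates include $k+1$ affinely dependent ones. If $\sigma=0$, then $k$-CLIQUE has exponent $o(k)$.*

*Proof.* For the first problem, take a circuit that reads $k+1$ indices, checks that they are valid and distinct, selects the points, and evaluates the determinant for affine dependence by the Leibniz formula. For the second, take a depth-3 circuit that reads $k$ indices and checks that each pair is an edge. Both circuits have at most $(k+1)\lceil\log_2N\rceil$ inputs. Their depth and the exponent of their size are independent of $k$. Thus, for each $\sigma'>\sigma$, both problems have exponent at most $\sigma'(k+1)+c$ with $c$ independent of $k$. □

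## 3 RELATION TO SIGNED NETWORKS

Our reduction is easier to describe in a model with directed, signed connections.

A *signed network* of depth $d$ has gates on levels $0,\dots,d$. A *signal* of level $r$ is a formal integer combination of gates of level $r$ **whose coefficients sum to zero**. Each gate of level 0 has a prescribed value in $\mathbb Q^{\Delta_0}$. Each gate $g$ of level $r\ge1$ has an input signal $x=\sum_{g'}\alpha_{g,g'}\,g'$ of level $r-1$, and we write $g=\langle x\rangle$. Given parameters for the architecture $\Delta$, its value is

$$\operatorname{val}\langle x\rangle=\big(W^{(r)}\operatorname{val}(x)+B^{(r)}\big)^+,$$

where values extend linearly to signals. A signal *carries* the number $z$ if its value is $z\mathbf u_1$. Gates of level $d$ may have labels.

For a gate $g'$, let $A_{g'}=\max(1,\max_g|\alpha_{g,g'}|)$, with $A_{g'}=1$ on the last level. The *size* of the network is $\sum_{g'}A_{g'}$.

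**Proposition 4.** *A labeled signed network of size $N$ can be converted, in time polynomial in $N$ and the bit length, into a* ReLU-GNNT *instance with the same architecture, data values (together with zero) and labels. The graph is regular and has $\mathcal O(N)$ vertices. For each of* SUM, MEAN *and* SPECTRAL*, the GNN can meet all labels if and only if the signed network can.*

*Proof.* For each gate $g$ of level $r$, create a set $V_g$ of $4A_g$ vertices of *rank* $r$. For every gate $g'$ of level $r-1$, choose $2(A_{g'}+\alpha_{g,g'})$ vertices of $V_{g'}$ and join them to all of $V_g$. All degrees are now even and smaller than $D=4N$.

For each rank, add a copy of $K_{D,D}$ whose vertices receive that rank, and split its edges into $D$ perfect matchings. Assign a different matching to each original vertex $v$ of this rank. Delete $(D-\deg v)/2$ edges of the matching and join $v$ to their endpoints. The graph is now $D$-regular, and adjacent vertices differ in rank by at most one.

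For $g$ of level 0, give all of $V_g$ the value of $g$ as data. All other vertices have data 0. For each labeled gate $g$, give its label to one vertex of $V_g$.

On a regular graph, the three aggregations differ by a factor that the weights can absorb. So consider SUM, with arbitrary parameters. By induction, all vertices of rank greater than $r$ have the same feature $a_r$ in layer $r$, where

$$a_0=0,\qquad a_r=\big((D+1)W^{(r)}a_{r-1}+B^{(r)}\big)^+.$$

We claim that, for each gate $g$ of level $r$, all vertices of $V_g$ have the same feature $h_g$ in layer $r$. This holds for $r=0$. For $r\ge1$, induction shows that a vertex of $V_g$ aggregates the vector

$$2\sum_{g'}\alpha_{g,g'}h_{g'}+c_r,\qquad\text{where}\quad c_r=2\sum_{g'}A_{g'}h_{g'}+\Big(D+1-2\sum_{g'}A_{g'}\Big)a_{r-1}.$$

The sums range over level $r-1$, and we used $\sum_{g'}\alpha_{g,g'}=0$. This proves the claim.

The vector $c_r$ is independent of $g$ and depends only on the parameters of earlier layers. Hence the $h_g$ are the values of the signed network with parameters

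$$\widehat W^{(r)}=2W^{(r)},\qquad \widehat B^{(r)}=B^{(r)}+W^{(r)}c_r.$$

Conversely, given any $\widehat W$ and $\widehat B$, these equations can be solved for $W$ and $B$ one layer at a time. □

## 4 TRAINING GNNS ENCODES THRESHOLD CIRCUIT SATISFIABILITY

We first construct a network whose parameters can select any assignment to many Boolean variables.

**Lemma 5.** *Let $R\in[d]$. For every sufficiently large power of two $m$, one can construct in time $m^{\mathcal O(1)}$ a signed network of depth $R$, a number $\delta>0$, and level-$R$ signals $e,x_1,\dots,x_K$ such that:*

- *$K\ge(P_1+\dots+P_{R-1})\log_2m$;*
- *there are $\mathcal O(m)$ gates, all coefficients are $\mathcal O(1)$, and the data have $\mathcal O(\log m)$ bits;*
- *for every $\xi\in\{0,1\}^K$, some parameters make $e$ carry $\delta$ and each $x_i$ carry $\delta\xi_i$.*

*Proof.* Define the *base point* by setting all weights to 1 and giving neuron $i$ of each layer the bias $-5(i-1)$. We keep $W^{(1)}_{1,1}$ and the first rows of $W^{(2)},\dots,W^{(R)}$ at their base values. All other parameters are *free*. They range over a neighborhood $\mathcal N$ of the base point, which we shrink finitely many times, independently of $m$.

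Let $y_r$ be the bias of the first neuron of layer $r$; we require $|y_r|<1$. Write $\operatorname{sum}(x)$ for the sum of the coordinates of $\operatorname{val}(x)$.

Suppose that a signal $x$ of level $r-1$ carries a number in $[-3,3]$. At the base point, every neuron of $\langle x\rangle$ other than the first has pre-activation at most $-2$. For small enough $\mathcal N$ we therefore have

$$\operatorname{val}\langle x\rangle=\big(\operatorname{sum}(x)+y_r\big)^+\mathbf u_1.\tag{1}$$

*Constants.* For rational $\kappa\in[-1,1]$, let $\underline\kappa$ be the difference of two level-0 gates with values $\kappa\mathbf u_1$ and $0$. Put $U=\underline1$. If $x$ carries a number in $[-1,1]$, then by (1) its *copy*

$$\langle x+2U\rangle-\langle2U\rangle$$

carries the same number one level higher. Thus each constant, including $U$, is available exactly on every level, at a cost of $\mathcal O(1)$ gates. We use the same name for all its copies.

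*Reading the parameters.* We define signals $F_{r,j}$ of level $r$, for $0\le j\le\Delta_r$, that have value $\mathbf u_j$ at the base point. Let $F_{r,0}=0$. On level 0, use differences of gates with the required data. For $r\ge1$, $i\in[\Delta_r]$ and $0\le j\le\Delta_{r-1}$, create the gate

$$g_{r,i,j}=\big\langle(5i-3)U+F_{r-1,j}\big\rangle .$$

At the base point, neuron $i'$ of this gate has pre-activation $5(i-i')+2$ if $j=0$, and $5(i-i')+3$ otherwise. So exactly the neurons $i'\le i$ are active, and we may assume this throughout $\mathcal N$. At the base point, $g_{r,i,1}-g_{r,i,0}$ has value $\mathbf u_1+\dots+\mathbf u_i$. We can therefore set

$$F_{r,i}=(g_{r,i,1}-g_{r,i,0})-(g_{r,i-1,1}-g_{r,i-1,0}),$$

omitting the second bracket when $i=1$.

The *readings* of level $r$ are the signals

$$Z_{r,i,j}=g_{r,i,j}-\langle-U\rangle-c_{r,i,j}U,$$

where the integer $c_{r,i,j}$ makes $\operatorname{sum}(Z_{r,i,j})$ vanish at the base point. Note that $\langle -U\rangle$ has value 0 throughout $\mathcal N$. We take these signals for all $i\ge2$ and all $j$, and additionally for $r=i=1$ and $j\ge2$. This gives one reading for each free parameter other than the $y_r$. By continuity, we may shrink $\mathcal N$ so that (1) also holds when $x$ is a reading plus a signal carrying a number in $[-1,1]$.

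Let $\Phi$ map the free parameters to the vector of all $y_r$ and all $\operatorname{sum}(Z_{r,i,j})$. It is polynomial on $\mathcal N$ and vanishes at the base point. Group its inputs and outputs by the neuron $(r,i)$, placing $y_r$ with $(r,1)$, and order the groups lexicographically. A reading in group $(r,i)$ depends only on earlier layers and on neurons $1,\dots,i$ of layer $r$. Hence the Jacobian is block triangular. Its diagonal blocks at the base point are as follows.

- For $i\ge2$, the rows are $\big((5i-3)\mathbf u_1+\mathbf u_j,\;1\big)$ for $0\le j\le\Delta_{r-1}$. They are linearly independent.
- For $i=1$ and $r\ge2$, the block is the derivative of $y_r\mapsto y_r$.
- For $r=i=1$, the outputs are $y_1$ and $W^{(1)}_{1,j}+y_1-1$ for $j\ge2$.

All blocks are invertible. By the inverse function theorem, there is an $\eta>0$, independent of $m$, such that

$$\Phi(\mathcal N)\text{ contains every vector with entries in }[-\eta,\eta].\tag{2}$$

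*Extracting digits.* Put $\varepsilon_r=(8m)^{-(r+1)}$ and $\delta=\varepsilon_R/8$. Take $m$ large enough that $m\varepsilon_1\le\eta$.

Layer $r$ processes a list of signals of level $r-1$, called its *registers*. Layer 1 has one register, the zero signal $o_1$. Layer $r+1$ has the zero signal $o_{r+1}$, the readings of level $r$, and one *remainder* $x'$ for each register $x$ of layer $r$, defined below.

Let $k_r$ be the number of registers of layer $r$. Counting the readings gives $k_2=P_1+\Delta_1$, and $k_{r+1}=k_r+1+(\Delta_r-1)(\Delta_{r-1}+1)$ for $r\ge2$. Thus

$$k_{r+1}=P_r+\Delta_r\ge P_r.\tag{3}$$

Fix a register $x$ of layer $r$, and write $\varepsilon=\varepsilon_r$ and $G(\kappa)=\langle x-\underline\kappa\rangle$. For $a\in\{0,\dots,m-1\}$, define the signals

$$\begin{aligned}T_a&=G(a\varepsilon)-2G\big((a+\tfrac12)\varepsilon\big)+G\big((a+1)\varepsilon\big),\\ I_a&=G(a\varepsilon)-G(a\varepsilon+\delta)-G\big((a+1)\varepsilon-\delta\big)+G\big((a+1)\varepsilon\big).\end{aligned}$$

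The remainder of $x$ is $x'=\sum_aT_a-\underline{\varepsilon/4}$. For each $b\in[\log_2m]$, the $b$-th *bit signal* of $x$ is the sum of those $I_a$ for which the $b$-th bit of $a$ is 1.

Call $z=\operatorname{sum}(x)+y_r$ the *position* of $x$. When (1) applies, $G(\kappa)$ has value $(z-\kappa)^+\mathbf u_1$. Then $T_a$ and $I_a$ vanish unless $a\varepsilon<z<(a+1)\varepsilon$. If

$$z=(a+\tfrac14)\varepsilon_r+\rho\qquad\text{with }|\rho|\le\varepsilon_r/8,\tag{4}$$

then $T_a$ carries $\varepsilon/4+\rho$ and $I_a$ carries $\delta$. In that case $x'$ carries $\rho$, and the bit signals carry $\delta$ times the bits of $a$.

Copy all bit signals to level $R$, call them $x_1,\dots,x_K$, and let $e=\underline\delta$. The bound on $K$ follows from (3). There are $\mathcal O(1)$ registers, each using $\mathcal O(m)$ gates and constants, so the bounds on the network hold as well.

*Choosing the parameters.* An assignment $\xi$ prescribes a digit $a(x)\in\{0,\dots,m-1\}$ for each register $x$. Define target positions backwards, from layer $R$ to layer 1:

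$$z(x)=\big(a(x)+\tfrac14\big)\varepsilon_r+\rho(x),\qquad \rho(x)=\begin{cases}0&\text{if }r=R,\\ z(x')-z(o_{r+1})&\text{if }r<R.\end{cases}$$

Backward induction gives $|\rho(x)|\le m\varepsilon_{r+1}=\varepsilon_r/8$ and $z(x)\in[0,m\varepsilon_r]$.

By (2), we can choose parameters in $\mathcal N$ such that $y_r=z(o_r)$ for all $r$, and $\operatorname{sum}(x)=z(x)-z(o_r)$ for each reading $x$ that is a register of layer $r$. We give the unused readings of level $R$ sum 0.

The zero registers and the readings are now at their target positions. If a register $x$ of layer $r<R$ is at its target position, then by (4) its remainder carries $\rho(x)$. So (1) applies to the gates that process $x'$, and the position of $x'$ is $\rho(x)+y_{r+1}=z(x')$. By forward induction, every register is at its target position, and the bit signals carry $\delta\xi$. □

Lemma 5 says nothing about other choices of parameters. The next lemma makes it unnecessary to control them.

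**Lemma 6.** *Consider a signed network of depth $d-2$ with signals $e,x_1,\dots,x_q$ on its last level. Let $\mathcal I$ be a system of integer linear inequalities in $q$ variables. One can add two levels, with $3\Delta_{d-1}+3$ labeled gates, so that:*

1. *If any parameters meet all labels, then $\mathcal I$ has a solution in $\{0,1\}^q$.*
2. *Suppose $\xi\in\{0,1\}^q$ solves $\mathcal I$, and parameters for the first $d-2$ layers make $e$ carry some $\delta>0$ and each $x_i$ carry $\delta\xi_i$. Then these extend to parameters meeting all labels.*

*Proof.* Let $k=\Delta_{d-1}$, and number the neurons of layer $d-1$ from $0$ to $k-1$. We specify only the first coordinate of each label; the others are 0.

Add the inequalities $0\le\xi_i\le1$ to $\mathcal I$. Represent each inequality $c_0+\sum_ic_i\xi_i\le0$ by the signal $c_0e+\sum_ic_ix_i$, and let $\mathcal A$ be the list of these signals. Let $\mathcal B$ be the list of all $x_i$ and $e-x_i$.

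For $a=-2,-1,\dots,3k-1$, create a gate of level $d$ with input $\langle ae\rangle-\langle-2e\rangle$ and label

$$1+\sum_{j=0}^{k-1}(a-3j)^+.\tag{5}$$

Create one more gate, with label 1 and input

$$\sum_{x\in\mathcal A}\big(\langle x\rangle-\langle-2e\rangle\big)+\sum_{x\in\mathcal B}\big(\langle9kx\rangle-2\langle9kx-3ke\rangle+\langle9kx-6ke\rangle\big).\tag{6}$$

We use the function $\Lambda(z)=z^+-2(z-3k)^++(z-6k)^+$. It is positive on $(0,6k)$ and zero elsewhere.

For part 2, give neuron $j$ of layer $d-1$ the weight vector $\mathbf u_1/\delta$ and bias $-3j$. Give the first neuron of layer $d$ all weights 1 and bias 1, and set its other neurons to zero. The labels (5) are met. The terms for $\mathcal A$ in (6) vanish because $\xi$ solves $\mathcal I$. The terms for $\mathcal B$ vanish because $\Lambda(-3j)=\Lambda(9k-3j)=0$.

For part 1, fix any parameters meeting all labels, and identify signals with their values. Let $w_j$ and $b_j$ be the weights and bias of neuron $j$ in layer $d-1$. Let $\omega_j$ and $b$ be the weights and bias of the first output neuron. Put

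$$\gamma(x)=\sum_{j=0}^{k-1}\omega_j(w_j\cdot x+b_j)^+.$$

The first coordinates of the labels are positive, so they equal the corresponding pre-activations. The case $a=-2$ gives $b=1$. Hence, for every $a$ in (5),

$$\gamma(ae)-\gamma(-2e)=\sum_{j=0}^{k-1}(a-3j)^+.\tag{7}$$

Take second differences in $a$, for $-1\le a\le3k-2$. On the right, they are 1 at $0,3,\dots,3k-3$ and zero elsewhere. On the left, let $\mu_j=w_j\cdot e$. A neuron with $\mu_j=0$ contributes nothing. Any other neuron has a breakpoint $\kappa_j=-b_j/\mu_j$ and contributes

$$\omega_j|\mu_j|\,\big(1-|a-\kappa_j|\big)^+.$$

Each of the $k$ disjoint intervals $(3j-1,3j+1)$ must therefore contain a breakpoint. There are only $k$ neurons, so after renumbering, this interval contains $\kappa_j$.

Only neuron $j$ can now contribute at $3j-1$, $3j$ and $3j+1$. The required values $0,1,0$ force $\kappa_j=3j$ and $\omega_j|\mu_j|=1$. It follows that $\gamma(-e)-\gamma(-2e)$ is minus the number of neurons with $\mu_j<0$. By (7), there are none. Consequently, for every vector $x$,

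$$\gamma(x)=\sum_{j=0}^{k-1}\big(\lambda_j(x)-3j\big)^+,$$

where $\lambda_j(x)=w_j\cdot x/\mu_j$ is linear and $\lambda_j(e)=1$.

In particular $\gamma(-2e)=0$, and the last label gives

$$\sum_{x\in\mathcal A}\sum_j\big(\lambda_j(x)-3j\big)^++\sum_{x\in\mathcal B}\sum_j\Lambda\big(9k\lambda_j(x)-3j\big)=0.$$

Every term is nonnegative, so every term vanishes. Set $\xi_i=\lambda_0(x_i)$ and consider the terms with $j=0$. The first sum shows that $\xi$ solves $\mathcal I$ and lies in $[0,1]^q$. The second shows that neither $\xi_i$ nor $1-\xi_i$ lies in $(0,\frac23)$. Thus $\xi\in\{0,1\}^q$. □

We can now give the reduction.

**Theorem 7.** *Fix an architecture $\Delta$ and $h\ge1$ such that $S=E-(h+2)P\ge1$. Let $C$ be a threshold circuit of depth at most $h$ and size $s$ with $K\ge1$ inputs. In time $(s2^{K/S})^{\mathcal O(1)}$, one can construct a* ReLU-GNNT *instance with architecture $\Delta$ and*

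$$n=\mathcal O(s^22^{K/S}),\qquad L=\mathcal O(K),\qquad t=0,$$

*which is a yes-instance if and only if $C$ is satisfiable. This holds for* SUM, MEAN *and* SPECTRAL *aggregation and every honest error function. The graph is regular and has $3\Delta_{d-1}+3$ labeled vertices.*

*Proof.* Let $R=d-h-2$. Since $S\ge1$ and $E\le(d-1)P$, we have $R\ge2$. Also,

$$P_1+\dots+P_{R-1}=E-(P_R+\dots+P_{d-1})\ge S.$$

Apply Lemma 5 with $m=2^{\lceil K/S\rceil}$, increased to a constant if necessary. Assign one bit signal to each input of $C$.

We use the next $h$ levels to evaluate $C$. Their intended parameters are $W_{1,1}=1$ and zero otherwise, so $\langle x\rangle$ has value $z^+\mathbf u_1$ when $x$ carries $z$. A signal carrying $0$ or $\delta$ is forwarded as $\langle x\rangle-\langle0\rangle$, and its negation is $e-x$.

Consider a gate of $C$ with fan-in $f$ and threshold $\vartheta\in\{0,\dots,f+1\}$. Let $\nu$ be the number of its wires carrying 1, minus $\vartheta-1$. This is an integer affine function of earlier values, so there is a signal $x$ carrying $\delta\nu$. The gate outputs $\nu^+-(\nu-1)^+$, and we represent it by $\langle x\rangle-\langle x-e\rangle$. On level $d-2$, we thus have $e$ and a signal for every input and gate of $C$.

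Let $\mathcal I$ have one variable for each of these inputs and gates. For a gate with variable $\xi$, and with $f$ and $\nu$ as above, include

$$\nu\le(f+1)\xi,\qquad 1-\nu\le(f+1)(1-\xi).$$

Also require the output variable to be at least 1. On Boolean values we have $-f\le\nu\le f+1$, so the Boolean solutions of $\mathcal I$ are exactly the accepting computations of $C$.

Apply Lemma 6 to $\mathcal I$. By part 1, meeting all labels implies that $C$ is satisfiable. Conversely, Lemma 5 can produce any satisfying assignment, the next $h$ layers evaluate $C$ on it, and part 2 then meets all labels.

The signed network has $\mathcal O(m+s)$ gates and coefficients of magnitude $\mathcal O(s)$. Its size is therefore $\mathcal O(s^2m)$, and Proposition 4 completes the proof. □

## 5 ALGORITHMIC UPPER BOUNDS AND CONSEQUENCES

We now reduce in the opposite direction. A *formula* means a first-order formula over the ordered field of reals, with integer constants. By the Tarski–Seidenberg theorem, every formula is equivalent to a Boolean combination of sign conditions on integer polynomials.

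The next lemma is essentially due to Johnson & Laskowski (2010); see also Aschenbrenner et al. (2016). We need it to describe *only* realizable sets, so we give a proof in Appendix A.

**Lemma 8.** *Let $\varphi(\theta;a)$ be a formula with $\theta\in\mathbb R^k$ and $a\in\mathbb R^q$. There is a finite set $\Psi$ of formulas such that, for every finite nonempty $A\subseteq\mathbb R^q$, the following two families coincide:*

- *the sets $\{a\in A:\varphi(\theta;a)\}$ with $\theta\in\mathbb R^k$;*
- *the sets $\{a\in A:\psi(a;a_1,\dots,a_k)\}$ with $\psi\in\Psi$ and $a_1,\dots,a_k\in A$.*

We apply this with $a$ the coefficient vector of a polynomial of bounded degree, and with $\varphi$ stating that this polynomial is positive at $\theta$. Given a list of such polynomials in $k$ variables, we can then name the ones that are positive at a point by one formula from $\Psi$ and $k$ pointers into the list.

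**Theorem 9.** *Fix an architecture $\Delta$,* SUM *or* MEAN *aggregation, and an $L_p$ error with $p\in\{0,2,4,\dots\}$. A* ReLU-GNNT *instance can be converted in time $(nL)^{\mathcal O(1)}$ into a threshold circuit that is satisfiable if and only if the instance is a yes-instance. The circuit has at most $(E+4P)\log_2n+c_\Delta$ inputs and depth at most $c_0d$, where $c_\Delta$ depends only on $\Delta$ and $c_0$ is absolute.*

*Proof.* *Normalization.* Multiply the incoming weights and bias of a hidden neuron by a positive number, and divide its outgoing weights by the same number. This preserves all outputs. Processing layers $1,\dots,d-1$ in order, we may thus assume that, for each hidden neuron, either the incoming weights and bias are all zero, or one of them is $\pm1$. Myrisiotis (2027) uses the same normalization for classical networks.

There are constantly many such cases; fix one. At most $P_r$ parameters remain variable in the first $r<d$ layers, and at most $P+\Delta_d\le2P$ remain variable in total. Call these variables $\theta$.

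*Guessing the activations.* For each layer in turn, the circuit declares some pairs $(v,i)$ of a vertex and a neuron to be active. It maintains polynomials in $\theta$, starting with $\widehat f^{(0)}_{v,i}=(X_v)_i$. In layer $r$ it computes the coefficients of

$$f^{(r)}_{v,i}=B_i^{(r)}+\sum_jW^{(r)}_{i,j}\sum_{u\in N[v]}M_{vu}\widehat f^{(r-1)}_{u,j}.$$

These polynomials have degree at most $r$ and involve only variables of the first $r$ layers. The circuit reads pointers from its input and uses Lemma 8 to name a subset of the polynomials. It declares the corresponding pairs active. It then sets $\widehat f^{(r)}_{v,i}=f^{(r)}_{v,i}$ for these pairs, and $\widehat f^{(r)}_{v,i}=0$ for the others. This takes at most $P_r$ pointers if $r<d$, and at most $2P$ if $r=d$.

*The final test.* Let $A$ contain all polynomials $f^{(r)}_{v,i}$. If $p>0$, add the polynomial

$$\sum_{v\in\mathcal Y}\big\|\widehat f^{(d)}_v-\boldsymbol Y(v)\big\|_2^p-t.$$

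If $p=0$, instead add all polynomials $\pm(\widehat f^{(d)}_{v,i}-\boldsymbol Y(v)_i)$ with $v\in\mathcal Y$.

Using at most $2P$ further pointers, the circuit names a set $A^+\subseteq A$ by Lemma 8. It accepts if both of the following hold.

1. We have $f^{(r)}_{v,i}\in A^+$ exactly when $(v,i)$ was declared active in layer $r$.
2. For $p>0$, the added polynomial is not in $A^+$. For $p=0$, at most $t$ vertices have an added polynomial in $A^+$.

The complete circuit is the disjunction of these tests over all normalization cases and all choices of formulas in Lemma 8.

*Correctness.* Suppose $\theta$ is a normalized solution. At each step, choose the formula and pointers that name the polynomials positive at $\theta$. The declarations are then the true activations, and the circuit accepts.

Conversely, suppose the circuit accepts. By Lemma 8, $A^+$ is the set of polynomials in $A$ that are positive at some real $\theta$. By condition 1 and induction on $r$, the values $\widehat f^{(r)}_{v,i}(\theta)$ are the true features. By condition 2, the error is at most $t$.

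*Resources.* There are at most $E+4P$ pointers, each into a list of length $\mathcal O(n)$. An out-of-range pointer is read as pointing to the first entry. This gives the bound on the inputs.

Each polynomial has constantly many coefficients. Let $Q$ be the product of $n!$ and all denominators in the instance. A fixed power of $Q$ is a common denominator for all coefficients, and the numerators have $\mathcal O(nL+n\log n)$ bits.

Each stage selects list entries, forms sums and products of such integers, and evaluates fixed formulas. We eliminate the quantifiers of these formulas in advance and write them in disjunctive normal form. After clearing denominators, each sign test needs one round of iterated multiplication, one of iterated addition, and a comparison. Each of the $d+1$ stages therefore has absolutely bounded depth and can be built in time $(nL)^{\mathcal O(1)}$. The architecture and $p$ affect only the constant factor. □

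*Proof of Theorem 1.* Let $S=E-(h+2)P$. The lower bound is trivial if $S\le0$. Otherwise, suppose training takes time $n^c\operatorname{poly}(L)$. By Theorem 7, depth-$h$ satisfiability can then be decided in time $2^{(c+\mathcal O(1))K/S}\operatorname{poly}(s)$. Hence $c\ge\sigma_hS-\mathcal O(1)$.

Evaluating the circuit of Theorem 9 on all inputs takes time $n^{E+4P}(nL)^{\mathcal O(1)}$. This is the first upper bound. For the second, use a satisfiability algorithm for depth $c_0d$ with running time $2^{(\sigma+\varepsilon)K}\operatorname{poly}(s)$. The degree of this polynomial depends only on $d$ and $\varepsilon$. □

*Proof of Corollary 2.* Here $P=w^2d$ and $E=w^2d(d-1)/2$. Divide the bounds of Theorem 1 by $w^2d^2$. For each fixed $h$, the lower bound tends to $\sigma_h/2$ and the first upper bound tends to $1/2$ as $d\to\infty$, uniformly in $w$. Taking the supremum over $h$ gives part 1 and the lower bound in part 2. For the upper bound in part 2, use the last inequality of Theorem 1 and let $w\to\infty$, then $\varepsilon\to0$, and then $d\to\infty$. □

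**SUPPLEMENTARY RESULT 1.** In dimension one, we obtain a parameterized reduction.

**Corollary 10.** *For* SUM, MEAN *or* SPECTRAL *aggregation and any honest error function, one-dimensional* ReLU-GNNT *is* W[1]*-hard parameterized by $d$, even with $t=0$ and six labeled vertices. An $f(d)\,n^{o(d^2)}\operatorname{poly}(L)$ algorithm would solve $k$-CLIQUE on $N$-vertex graphs in time $f'(k)N^{o(k)}$.*

*Proof.* In dimension one, Lemma 5 has no readings, and we may take $\mathcal N=\{|y_r|<1\text{ for all }r\}$ and $\eta=\frac12$. The construction then works for every power of two $m\ge2$ and depends computably on $d$. Apply Theorem 7 to the depth-3 circuit of Observation 3, choosing $d=\mathcal O(\sqrt k)$ with $S=d(d-1)/2-5d\ge k$. The reduction takes time $g(k)N^{\mathcal O(1)}$ for a computable function $g$. □

**SUPPLEMENTARY RESULT 2.** With bounded degree, the activations of all layers can be guessed at once.

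**Proposition 11.** *In the setting of Theorem 9, instances of any fixed maximum degree can be solved in time $n^{4P}(nL)^{\mathcal O(1)}$, with a constant factor depending on the degree.*

*Proof.* Fix a normalization case. The polynomial $f^{(r)}_{v,i}$ depends only on declarations within distance $d$ of $v$, so it has constantly many possible forms. Let $A'$ contain all of these, for all $v$, $i$ and $r$. Then $|A'|=\mathcal O(n)$.

For any $\theta$, the members of $A'$ that are positive at $\theta$ determine the true activations, one layer after another. Lemma 8 lists all such subsets using $\mathcal O(n^{2P})$ choices. For each, run the final test of Theorem 9 on all of its $\mathcal O(n^{2P})$ choices. □

## 6 CONCLUDING REMARKS

For SUM and MEAN aggregation and even $p$, the training exponent of deep, wide GNNs is determined to leading order by the single constant $\sigma$. If $\sigma>0$, message passing increases the exponent by a factor of order $d$ at every uniform width. If $\sigma=1$, enumerating activation patterns is optimal to leading order.

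Our bounds differ by a multiple of $P$ even when $\sigma=1$, so they do not settle shallow architectures. For SPECTRAL aggregation the lower bound holds, but the sign tests in Theorem 9 would involve sums of square roots, and we do not obtain the same upper bound on bit complexity. Finally, our hard graphs are dense. It remains open whether the exponent on trees or planar graphs of unbounded degree is of order $P$ or of order $E$.

# A APPENDIX: PROOF OF LEMMA 8

*Proof.* We use induction on $k$, for all formulas simultaneously. For $k=0$, take $\Psi=\{\varphi\}$.

Let $k\ge1$ and write $\theta=(\theta',x)$ with $x\in\mathbb R$. By quantifier elimination, there is a number $b$, depending only on $\varphi$, such that each set $\{x:\varphi(\theta',x;a)\}$ has at most $b$ boundary points. Let $\beta_j(\theta',a)$ be the $j$-th smallest of them, or 0 if there are fewer than $j$. This function is first-order definable.

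Consider the following $2b+1$ formulas $\chi(\theta';a,a')$:

- $\varphi(\theta',x;a)$ holds for all sufficiently negative $x$;
- $\varphi(\theta',x;a)$ holds at $x=\beta_j(\theta',a')$, one formula for each $j\in[b]$;
- $\varphi(\theta',x;a)$ holds throughout some nonempty open interval with left endpoint $\beta_j(\theta',a')$, one formula for each $j\in[b]$.

Fix $\theta'$ and $A$. The boundary points belonging to members of $A$ split the line into finitely many points and open intervals. The set $\{a\in A:\varphi(\theta',x;a)\}$ is constant on each piece. Hence it always equals $\{a\in A:\chi(\theta';a,a')\}$ for one of these formulas and some $a'\in A$. Conversely, since $A$ is finite, each set of the latter form is attained by a real $x$.

Now let $\theta'$ vary, and apply the induction hypothesis to each $\chi$, with the finite set $A\times\{a'\}$. It describes exactly the resulting sets, using $k-1$ further members of $A$ and a finite collection of formulas depending only on $\chi$. Together with $a'$, this uses $k$ members of $A$, as required. □
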